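\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Val}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A sharp lower bound on the time inconsistency of concave forward
criteria for mean field control of competing CARA investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close to time consistent a measure dependent forward criterion can be when a planner controls a continuum of competing investors, each trading her own stock. Park proposed such criteria for this McKean--Vlasov control problem. Suppose that preferences have Constant Absolute Risk Aversion (CARA), that the competition weight $\theta$ lies in $(0,1)$, and that the common and idiosyncratic noises are both nondegenerate. For bounded coefficients adapted to the common noise, we prove that no strictly concave time-monotone forward criterion exists, even on a short horizon. For constant excess return $\mu$, common volatility $\sigma$ and idiosyncratic volatility $\nu$, we find the size of the failure. Over all deterministic concave upper semicontinuous criteria at time $T$, the least uniform logarithmic distance between the value function and the initial criterion is
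\[
\frac{\mu^2\nu^2}{4\sigma^2\big(\nu^2+(1-\theta)\sigma^2\big)}\,T+O\big(\sqrt{T\log T}\big),\qquad T\to\infty .
\]
A multiple of the initial criterion attains this rate. For non-logarithmic Constant Relative Risk Aversion (CRRA) preferences with $\theta>0$, the distance is infinite for every criterion that satisfies a one-sided continuity condition.
\end{abstract}

\noindent\textbf{Keywords:} Forward performance process, Relative performance, Mean field stochastic optimal control, Common noise, Time inconsistency

\noindent\textbf{JEL Classification:} G11, C61, C73

\section{Introduction}\label{sec1}

We study the limits of the forward approach to mean field control under relative performance concerns. The model, specified in Sect.~\ref{sec2}, has a continuum of agents. Each trades a riskless asset and one stock of her own, and all stocks share a common noise. An agent compares her wealth with the population average. A planner chooses everyone's strategy and evaluates the resulting distribution of wealth.

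In the forward approach of Musiela and Zariphopoulou \cite{MZ1,MZ2}, only the criterion at time $0$ is prescribed. The criterion at a later time has to be chosen so that its value function is the initial criterion. This property is called self-generation \cite{Zi}. Since the problem is an inverse one, some initial criteria admit no continuation. For a single investor with rank-dependent preferences, He, Strub and Zariphopoulou \cite{HSZ} show that time consistency forces either no investment or a special family of probability distortions.

Lacker and Zariphopoulou \cite{LZ} solve the portfolio game with asset specialization on a fixed horizon, and dos Reis and Platonov \cite{RP1,RP2} solve its forward version. Forward portfolio games have also been treated in It\^o markets \cite{AGZ}, for general time-monotone utilities \cite{Za}, in discrete time \cite{LSW}, and with nonzero utility volatility \cite{BMZ}. In all these works an agent optimizes while the other strategies stay fixed. In mean field control the benchmark responds to the control, and the two problems generally have different solutions \cite{CDL}. See \cite{CT} for the inefficiency of a finite mean-variance portfolio game.

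Our starting point is the work of Park \cite{P}, who introduces measure dependent forward criteria for the control problem and asks which initial conditions are admissible. The definition given there lets the benchmark respond to the control. The verification, however, holds the population averages fixed, which is the computation for a game (Remark~\ref{rem:park}). One may hope to close this gap by changing the strategy, the preference parameters or the functional form of the criterion. We know of no earlier nonexistence theorem or lower bound that addresses this possibility.

In this article we prove three results. The first two concern CARA preferences with competition weight $\theta\in(0,1)$, when both noises are nondegenerate. Theorem~\ref{thm:none} shows that the initial criterion of \cite{P} has no strictly concave time-monotone continuation. It allows bounded coefficients adapted to the common noise, and it assumes neither smoothness nor a functional form. Theorem~\ref{thm:rate}, the main result, treats constant coefficients and deterministic concave upper semicontinuous criteria. It shows that the least possible violation of self-generation grows linearly in the horizon, and it gives the exact slope. Its proof also yields the planner's long-run growth rate. Theorem~\ref{thm:crra} shows that for power utilities with $\theta>0$ the violation is infinite, provided that the criterion satisfies a one-sided continuity condition.

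The CARA results rest on the following mechanism. A very small group of very rich agents has almost no weight in average utility, but its trades move the benchmark. Idiosyncratic noise averages out within the group. Through the benchmark, the group therefore gives everyone else access to a diversified index, which nobody can trade directly. We show that concavity forces the unknown terminal criterion to reward this use of the group. A population with equal wealth has no such group, and no concave terminal criterion of the above kinds values both populations correctly.

Sect.~\ref{sec2} contains the definitions and some standard tools. Sect.~\ref{sec3} treats CARA preferences, Sect.~\ref{sec4} treats CRRA preferences, and Sect.~\ref{sec5} concludes.

\section{Underlying spaces and preliminaries}\label{sec2}

Let $(\Omega^0,\F^0,\PP^0)$ carry a Brownian motion $W^0$, the \emph{common noise}, with augmented filtration $(\F^0_t)$. Let $\Omega^1=[0,1]^2\times C([0,\infty))$ carry independent coordinates $u,u',W$ under $\PP^1$. The uniform variable $u$ is the agent's label, the uniform variable $u'$ is a private randomization, and the Brownian motion $W$ is the \emph{idiosyncratic noise}. We work on the completed product space with measure $\PP$ and with the augmented filtration $(\F_t)$ generated by $u,u',W,W^0$. Integration over $\Omega^1$ is denoted by $\E^1$, and $L^2$ means $L^2(\Omega^1)$.

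The coefficients $\mu>0$, $\nu\ge0$, $\sigma\ge0$ are bounded $(\F^0_t)$-progressive processes, and $\Sigma=\nu^2+\sigma^2$ is bounded away from zero. Put
\[
R^0_t=\int_0^t(\mu_s\,\dd s+\sigma_s\,\dd W^0_s),\qquad R_t=R^0_t+\int_0^t\nu_s\,\dd W_s .
\]
An \emph{initial wealth} is a function $\xi\in L^2$ of the label $u$. A \emph{wealth process} is
\[
X_t=\xi+\int_0^t\pi_s\,\dd R_s ,
\]
where the invested amount $\pi$ is $(\F_t)$-progressive and $\E\int_0^T\pi_t^2\,\dd t<\infty$ for all $T$. We call such $\pi$ \emph{admissible}. The index $R^0$ is not traded.

\begin{definition}[Criterion]
A \emph{criterion} is a Borel function $v:\mathcal P_2(\R)\to[-\infty,\infty)$. A \emph{random criterion} at time $T$ may also depend on $\omega^0$, jointly measurably with respect to $\F^0_T$. We write $v(X)$ for its value at the $\PP^1$-law of $X(\omega^0,\cdot)$. We call $v$ \emph{concave} if, almost surely, $X\mapsto v(X)$ is concave and upper semicontinuous on $L^2$. We call it \emph{strictly concave} if this map is also strictly concave where it is finite. The \emph{value function} of $v$ is
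\[
\Val_Tv(\xi)=\sup\big\{\E[v(X_T)]:\ X\text{ is a wealth process with }X_0=\xi\big\}.
\]
An expectation is $-\infty$ whenever the negative part is not integrable.
\end{definition}

\begin{definition}[Forward criterion and inconsistency]\label{def:forward}
Let $V_0$ be a criterion. A family $(V_T)_{T\ge0}$ of random criteria, integrable at constant wealths, is a \emph{forward criterion} if $\Val_TV_T=V_0$ for every $T$ and the supremum is attained whenever it is finite. It is \emph{time-monotone} if $V_T\le V_t$ almost surely for $t\le T$. When $V_0$ has constant sign, the \emph{inconsistency} of $v$ at time $T$ is
\[
\eps_T(v)=\inf\big\{\eps\ge0:\ \Val_Tv(\xi)\text{ lies between }e^{-\eps}V_0(\xi)\text{ and }e^{\eps}V_0(\xi)\text{ for all }\xi\big\}.
\]
\end{definition}

\begin{remark}
In \cite[Definitions 5 and 8]{P}, an agent's utility must be a supermartingale for every control and a martingale for one control. Suppose that these are true (super)martingales under $\PP$, from every initial wealth, and that the utility field is adapted to the common noise. Averaging over $\Omega^1$ then gives the identity and the attainment in Definition~\ref{def:forward}. Time monotonicity corresponds to the zero volatility assumed in \cite{P}: take $\pi=0$ and recall that a continuous supermartingale of finite variation is nonincreasing. We use square-integrable strategies, whereas \cite{P} asks for fourth moments.
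\end{remark}

The following form of Jensen's inequality is well known for law-invariant risk measures \cite[Sect.~4.5]{FS}.

\begin{proposition}\label{prop:jensen}
Let $v$ be concave and $X\in L^2$. Then $v(\E^1[X\mid\mathcal G])\ge v(X)$ for every finite partition $\mathcal G$ of $\Omega^1$. If $v$ is strictly concave, $v(X)$ is finite and $X$ is not constant, then $v(\E^1X)>v(X)$.
\end{proposition}

\begin{proof}
Any sequence of random variables can be realized in law on $\Omega^1$. Take copies $X_1,X_2,\dots$ of $X$ that are independent and identically distributed given the cell of $\mathcal G$. Their averages have value at least $v(X)$ and converge in $L^2$ to the conditional mean. Upper semicontinuity gives the first claim. For the second, use the trivial partition to get $v(X)<v(\frac12X_1+\frac12X_2)\le v(\E^1X)$.
\end{proof}

We also use three standard facts.
\begin{enumerate}
\item[(F1)] For continuous local martingales $N^n$ starting at $0$, we have $\sup_{t\le T}|N^n_t|\to0$ in probability if and only if $\langle N^n\rangle_T\to0$ in probability.
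\item[(F2)] If a continuous martingale $G$ is bounded by $K$, then $\exp(a\langle G\rangle_T)$ is integrable for $a<K^{-2}$ \cite[Theorem 2.2]{K}.
\item[(F3)] If $M>0$ is a probability density and $MF$, $M\log M$ are integrable, then $\log\E[e^{-F}]\ge-\E[MF]-\E[M\log M]$. This is Jensen's inequality, in the form used in exponential utility duality \cite{D}.
\end{enumerate}

\section{CARA risk preferences}\label{sec3}

In this section $\theta\in(0,1)$ is constant, and $\sigma$ and $\nu$ are bounded away from zero. We choose the unit of wealth so that the initial risk tolerance is $\delta=1$. The \emph{relative wealth} of $X$ is $\eta=X-\theta\E^1X$. Conversely, $X=\eta+\kappa\E^1\eta$ with $\kappa=\theta/(1-\theta)$. The initial criterion is the population average of the initial utility in \cite{P},
\begin{equation}\label{eq:V0}
V_0(X)=-\E^1\big[e^{-(X-\theta\E^1X)}\big]=-e^{-c(\eta)},\qquad c(\eta)=-\log\E^1[e^{-\eta}].
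\end{equation}
It is strictly concave; upper semicontinuity follows from Fatou's lemma.

Fix $T>0$ and define $\Q$ by the density
\[
Z=\exp\Big(-\int_0^T\frac{\mu_t}{\sigma_t}\,\dd W^0_t-\frac12\int_0^T\frac{\mu_t^2}{\sigma_t^2}\,\dd t\Big).
\]
Both $Z$ and $1/Z$ have all moments, and $\Q$ changes only the law of the common noise. For every wealth process, $X$ and $\E^1X=\E^1\xi+\int\E^1[\pi]\,\dd R^0$ are $\Q$-martingales on $[0,T]$, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.

\subsection{Trading through the benchmark}

Let $v$ be a concave random criterion such that, for some $\eps\ge0$,
\begin{equation}\label{eq:H}
v\le e^{-\eps}V_0\quad\text{a.s.},\qquad e^{\eps}V_0\le\Val_Tv\le e^{-\eps}V_0 .
\end{equation}
If $v$ is deterministic, the first condition follows from the second by taking $\pi=0$. We express $v$ in terms of relative wealth by
\[
\psi(\eta)=v(\eta+\kappa\E^1\eta).
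\]
Then $\psi$ is a concave random criterion and $\psi<0$. We first show that it inherits the monotonicity of $-e^{-c(\eta)}$.

\begin{proposition}[Monotonicity]\label{prop:mono}
Under \eqref{eq:H}, almost surely, $\psi(\eta+h)\ge\psi(\eta)$ for all $\eta,h\in L^2$ with $h\ge0$.
\end{proposition}

\begin{proof}
Fix a rational $\alpha\in(0,1)$ and put $B=\{u\le\alpha\}$. The initial wealth $\xi_n=n(\kappa+\one_B/\alpha)$ has relative wealth $n\one_B/\alpha$, so $V_0(\xi_n)\ge-1$. Choose a wealth process $X^n$ starting from $\xi_n$ whose terminal relative wealth $\eta^n$ satisfies
\begin{equation}\label{eq:near}
\E[\psi(\eta^n)]\ge-2e^{\eps}.
\end{equation}
Denote its strategy by $\pi^n$. By \eqref{eq:H}, $\E[e^{-\eta^n}]\le2e^{2\eps}$. Since $(x^-)^2\le e^{-x}$, the Cauchy--Schwarz inequality gives $\E^\Q[(\eta^n)^-]\le C$, with $C$ independent of $n$. The martingale property gives $\E^\Q[\one_{B^c}\eta^n]=0$. Hence
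\begin{equation}\label{eq:L1}
\E^\Q\big[\one_{B^c}|\eta^n|\big]\le2C .
\end{equation}

Let $b^n_t=\E^1[X^n_t\mid B^c]$ and $N^n_t=\one_{B^c}(X^n_t-b^n_t)$. The process $N^n$ is a continuous $\Q$-martingale starting at $0$. Its terminal value is $\one_{B^c}(\eta^n-\E^1[\eta^n\mid B^c])$, so $\E^\Q|N^n_T|\le4C$. By Doob's inequality and (F1), $\langle N^n\rangle_T/n^2\to0$ in probability. The process $b^n$ is driven by $W^0$ alone, and therefore
\[
\langle N^n\rangle_T\ge\one_{B^c}\int_0^T\nu_t^2(\pi^n_t)^2\,\dd t .
\]
As $\nu$ is bounded away from zero, (F1) yields $\one_{B^c}(X^n_T/n-\kappa)\to0$ in probability. Together with $N^n_T/n\to0$, this shows that $b^n_T/n\to\kappa$ in probability.

Now $b^n_T=\E^1[\eta^n\mid B^c]+\kappa\E^1\eta^n$, and $\E^1[\eta^n\mid B^c]/n\to0$ by \eqref{eq:L1}. Thus $\E^1\eta^n/n\to1$ and $\E^1[\eta^n\mid B]/n\to1/\alpha$ in probability. Let $\hat\eta^n$ be the conditional mean of $\eta^n$ over $\Omega^1$ given $\{B,B^c\}$. After passing to a subsequence, $\hat\eta^n/n\to\one_B/\alpha$ in $L^2$ for almost every $\omega^0$.

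By Proposition~\ref{prop:jensen}, \eqref{eq:near} and Fatou's lemma, for almost every $\omega^0$ there is a further subsequence along which $\psi(\hat\eta^n)$ is bounded. For any $\eta$ with $\psi(\eta)$ finite, we obtain along that subsequence
\[
\psi\big(\eta+\one_B/\alpha\big)\ge\limsup_n\psi\big((1-\tfrac1n)\eta+\tfrac1n\hat\eta^n\big)
\ge\lim_n\big[(1-\tfrac1n)\psi(\eta)+\tfrac1n\psi(\hat\eta^n)\big]=\psi(\eta).
\]
This step is the usual argument for recession directions \cite[Sect.~8]{R}.

The set of $h\in L^2$ with $\psi(\cdot+h)\ge\psi$ is a closed convex cone. Outside one null set it contains $\one_{\{u\le\alpha\}}$ for all rational $\alpha\in(0,1)$. It then contains $\one_{B'}$ for every event $B'$ of such a probability $\alpha$, because any pair $(\eta,\one_{B'})$ has the law of some pair $(\eta',\one_{\{u\le\alpha\}})$. These indicators generate the closed cone of all $h\ge0$.
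\end{proof}

We next use a rich minority to deliver a bounded claim on the common noise to the whole population.

\begin{proposition}[Replication of the index]\label{prop:index}
Under \eqref{eq:H}, for every $\eta\in L^2$ and every bounded $\F^0_T$-measurable $G$,
\begin{equation}\label{eq:index}
\E[\psi(\eta+G)]\le-\exp\big(-\eps-c(\eta)-\E^\Q[G]\big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\eta$ is a function of $u$. After adding a constant to $\eta$, we may also assume that $\E^\Q[G]=0$. By martingale representation, $G_t=\E^\Q[G\mid\F^0_t]=\int_0^tg_s\,\dd R^0_s$. Take $r_0>2\|G\|_\infty/\theta$, $\alpha\in(0,1)$ and $B=\{u\le\alpha\}$, and define
\[
r_t=r_0-\frac{G_t}{\theta},\qquad \phi_t=-\frac{g_t}{\theta r_t},\qquad
h_t=\frac{\one_B}{\alpha}\,r_t\exp\Big(\int_0^t\nu\phi\,\dd W-\frac12\int_0^t\nu^2\phi^2\,\dd s\Big).
\]
Then $h\ge0$, $\dd h=\phi h\,\dd R$ and $\E^1h_t=r_t$. Since $r_t\ge r_0/2$, there is a constant $C$, independent of $r_0$, such that
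\[
\E\int_0^T(\phi_th_t)^2\,\dd t\le\frac C\alpha\,\E\Big[\langle G\rangle_T\exp\big(Cr_0^{-2}\langle G\rangle_T\big)\Big].
\]
For large $r_0$ this is finite, by (F2) under $\Q$ and the Cauchy--Schwarz inequality. Thus
\[
X_t=\eta+\kappa(\E^1\eta+r_0)+h_t
\]
is a wealth process. Its relative wealth is $\eta+\theta r_0+h_t-\theta r_t=\eta+G_t+h_t$. Proposition~\ref{prop:mono} and \eqref{eq:H} give
\[
\E[\psi(\eta+G)]\le\E[v(X_T)]\le e^{-\eps}V_0(X_0)\le-e^{-\eps}\,\E^1[\one_{B^c}e^{-\eta}].
\]
Let $\alpha\downarrow0$ and apply monotone convergence.
\end{proof}

\subsection{The market with random coefficients}

Our first result excludes an exact continuation on every horizon.

\begin{theorem}\label{thm:none}
Let $\theta\in(0,1)$ and $T>0$, let $\sigma$ and $\nu$ be bounded away from zero, and let $V_0$ be given by \eqref{eq:V0}. There is no strictly concave random criterion $v\le V_0$, integrable at constant wealths, such that $\Val_Tv=V_0$ with the supremum attained at every constant initial wealth. In particular, no strictly concave time-monotone forward criterion starts from $V_0$.
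\end{theorem}

\begin{proof}
Such a $v$ satisfies \eqref{eq:H} with $\eps=0$. Fix $a\in\R$. Let $X$ be optimal from the constant $a/(1-\theta)$, with strategy $\pi$ and terminal relative wealth $\eta_T$. Put $G=\E^1\eta_T-a$, so that $\E^\Q[G]=0$. By Proposition~\ref{prop:jensen},
\[
\E[\psi(a+G)]\ge\E[\psi(\eta_T)]=-e^{-a}.
\]
Let $G_k$ be the truncation of $G$ to $[-k,k]$. Monotonicity gives $|\psi(a+G_k)|\le|\psi(a)|+|\psi(a+G)|$, which is integrable. Applying \eqref{eq:index} to $G_k$ and letting $k\to\infty$, we get $\E[\psi(a+G)]\le-e^{-a}$.

It follows that $\psi(\eta_T)=\psi(\E^1\eta_T)$ almost surely. By strict concavity, $X_T=\E^1X_T$. The $\Q$-martingale $X-\E^1X$ therefore vanishes. Its quadratic variation is at least $\int\nu^2\pi^2\,\dd t$, so $\pi=0$ and $\E[\psi(a)]=-e^{-a}$. Since $\psi(a)\le-e^{-a}$, we have $\psi(a)=-e^{-a}$ almost surely. By monotonicity this holds for all $a$ simultaneously.

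Now \eqref{eq:index} with $\eta=0$ says that $\E[e^{-sG}]\ge1$ for all $s\in\R$ and all bounded $\F^0_T$-measurable $G$ with $\E^\Q[G]=0$. Differentiating at $s=0$ gives $\E[G]=0$ for all these $G$. Hence $Z=1$, which contradicts $\mu>0$.
\end{proof}

The theorem covers time-monotone, integrable fields of the form used in \cite{P}, namely $-\E^1\exp[-(X-\theta_T\E^1X)/\delta_T+K_T]$, with any $\F^0_T$-measurable parameters $\delta_T>0$, $\theta_T<1$ and $K_T$.

\begin{remark}\label{rem:sharp}
Competition and idiosyncratic noise are both needed. If $\theta=0$ or $\nu\equiv0$, relative wealth is itself a wealth process, with position $\pi-\theta\E^1\pi$. Then $V_t=\exp(\int_0^t\mu^2/(2\Sigma)\,\dd s)\,V_0$ is the classical exponential forward criterion \cite{MZ1}, with optimal strategy $\mu/((1-\theta)\Sigma)$. Time monotonicity is needed as well. By Jensen's inequality under $\Q$, the criterion $ZV_0$ has value function $V_0$, and its optimal strategy is never to invest.
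\end{remark}

\subsection{The market with constant coefficients}

Let $\mu,\nu,\sigma$ now be positive constants. Define
\[
\bar\pi=\frac{\mu}{\nu^2+(1-\theta)\sigma^2},\qquad \lambda=\frac\mu\sigma,\qquad \lambda_1=\nu\bar\pi,\qquad \lambda_0=(1-\theta)\sigma\bar\pi .
\]
The amount $\bar\pi$ is the mean field game equilibrium of \cite{LZ,RP1}. It is also the strategy in \cite[Theorem 6]{P}. The two rates that govern the problem are
\[
\rho=\frac{\lambda^2}{2},\qquad \gamma=\frac{(1-\theta)\mu\bar\pi}{2}=\frac{\lambda_0^2+(1-\theta)\lambda_1^2}{2},
\]
and their difference is
\[
\rho-\gamma=\frac{\mu^2\nu^2}{2\sigma^2\big(\nu^2+(1-\theta)\sigma^2\big)}>0 .
\]
An investor in the index gains at rate $\rho$. The next result shows that $\gamma$ is the planner's long-run rate for a population that starts with equal wealth. Define $\Gamma(T)$ by $\Val_TV_0(0)=-e^{-\Gamma(T)}$.

\begin{proposition}[The planner's growth rate]\label{prop:growth}
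There is a constant $C=C(\mu,\nu,\sigma,\theta)$ such that, for all $T>0$,
\begin{gather}
e^{-\Gamma(T)}V_0\le\Val_TV_0\le e^{-\rho T}V_0,\label{eq:sandwich}\\
\gamma T-C\sqrt T\le\Gamma(T)\le\gamma T.\label{eq:Gamma}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: proof of \eqref{eq:sandwich}.}
Relative wealth satisfies $\E^\Q[\eta_T-\eta_0\mid\F_0]=0$, and $\E[Z\log Z]=\rho T$. Applying (F3) conditionally on $\F_0$ gives the upper bound. For the lower bound, let $X'$ be a wealth process starting from $0$. We can generate two independent uniform variables from $u'$, so we may assume that $X'$ does not depend on $u$. Then $V_0(\xi+X'_T)=V_0(\xi)\,|V_0(X'_T)|$. Take expectations and optimize over $X'$.

\emph{Step 2: the upper bound in \eqref{eq:Gamma}.}
Put
\[
Y=e^{-\lambda_1W_T-\lambda_1^2T/2},\qquad M=e^{-\lambda_0W^0_T-\lambda_0^2T/2},\qquad \zeta=\theta+(1-\theta)Y,\qquad H=\E^1[\zeta\log\zeta].
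\]
Convexity gives $H\le(1-\theta)\lambda_1^2T/2$, and (F3) gives
\begin{equation}\label{eq:gibbs}
c(\eta)\le\E^1[\zeta\eta]+H,\qquad\eta\in L^2 .
\end{equation}
Let $X$ start from $0$ and have terminal relative wealth $\eta_T$. Then $\E^1[\zeta\eta_T]=(1-\theta)\E^1[YX_T]$. Since $\nu\lambda_1+\sigma\lambda_0=\mu$, the density $MY$ makes $R$ a martingale, and $\E[MYX_T]=0$. By (F3) with the density $M$,
\begin{equation}\label{eq:dual}
\E\big[\exp(-H-\E^1[\zeta\eta_T])\big]\ge e^{-H-\lambda_0^2T/2}\ge e^{-\gamma T}.
\end{equation}
Together with \eqref{eq:gibbs}, this proves $\Gamma(T)\le\gamma T$.

\emph{Step 3: one trading cycle.}
Since $\Gamma\ge0$, it remains to treat $T\ge1$. Put $\tau=\sqrt T$. As $\gamma<\rho$, we can fix $\beta>0$, independent of $T$, with $\lambda-\beta\sigma/2>\sqrt{2\gamma}$.

A cycle has two phases. In the first, every agent holds $\bar\pi$ during $[0,\tau]$. With $a=\lambda_1^2\tau/2$, we split her gain as $\bar\pi R_\tau=X^\circ+h_\tau$, where
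\[
X^\circ=\bar\pi R^0_\tau+\min(\lambda_1W_\tau,-a)-1,\qquad h_\tau=1+(\lambda_1W_\tau+a)^+ .
\]
Let $\bar r=\E^1h_\tau-1$, so that $0<\bar r\le a+\lambda_1\sqrt\tau$.

In the second phase she keeps $X^\circ$ in the riskless asset and trades away the surplus $h$, which lowers the benchmark. For $t\ge\tau$ let
\[
N_t=\tfrac12\exp\big(\beta(R^0_t-R^0_\tau)-\tfrac12\beta^2\sigma^2(t-\tau)\big).
\]
The cycle ends at the first time $\tau+s$ at which $N=1$. Until then, put
\[
r_t=1+2\bar r(1-N_t),\qquad \phi_t=-\frac{2\bar r\beta N_t}{r_t},\qquad \dd h_t=\phi_th_t\,\dd R_t .
\]
The proportion $\phi$ is bounded and adapted to the common noise, and $\dd r=\phi r\,\dd R^0$. Hence the strategy is admissible, $h_t>0$ and $\E^1h_t=r_t$.

The duration $s$ is the time that a Brownian motion with drift $b=\lambda-\beta\sigma/2$ needs to reach a fixed positive level. Because $b>0$ and $\gamma<b^2/2$, the number $m=\E[e^{\gamma s}]$ is finite. It does not depend on $\tau$.

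From the definition of $X^\circ$,
\[
\E^1[e^{-X^\circ}]\le2e^{1+a-\bar\pi R^0_\tau},\qquad \E^1X^\circ\le\bar\pi R^0_\tau-a-1 .
\]
Since $h_t>0$, throughout the second phase we have
\begin{equation}\label{eq:cycle}
|V_0(X^\circ+h_t)|\le2e\,e^{-(1-\theta)(\bar\pi R^0_\tau-a)}\,e^{\theta(r_t-1)}
=2e\,e^{-\gamma\tau}M_1\,e^{\theta(r_t-1)},
\end{equation}
where $M_1=\exp(-\lambda_0W^0_\tau-\lambda_0^2\tau/2)$. The last factor is at most $e^{2\bar r}$, and it equals $1$ when the cycle ends.

\emph{Step 4: the lower bound in \eqref{eq:Gamma}.}
Repeat the cycle, with $t_0=0$ and $t_k=t_{k-1}+\tau+s_k$. By the strong Markov property, the corresponding pairs $(M_k,s_k)$ are independent and identically distributed, and $M_k$ is independent of $s_k$. We trade in cycle $k$ only if $t_{k-1}+\tau\le T$. The number $n$ of such cycles is a stopping time for the sequence of pairs, and
\[
n\le T/\tau,\qquad n\tau>T-\tau-\sum_{k\le n}s_k .
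\]
Only the last of these cycles can be unfinished at time $T$, and then it is in its second phase.

Given $\omega^0$, the cycles occupy disjoint deterministic intervals, so their gains are independent. Thus $|V_0(X_T)|$ is the product of their contributions. By \eqref{eq:cycle},
\[
|V_0(X_T)|\le e^{2\bar r+\gamma\tau-\gamma T}(2em)^{T/\tau}\prod_{k\le n}\frac{M_ke^{\gamma s_k}}{m}.
\]
The product has expectation $1$ by optional stopping. Since $\bar r$, $\tau$ and $T/\tau$ are all $O(\sqrt T)$, the proof is complete.
\end{proof}

\begin{remark}\label{rem:park}
If all agents start from $0$ and hold a constant amount $\pi$, then
\[
-\frac1T\log\E|V_0(X_T)|=(1-\theta)\mu\pi-\tfrac12\big(\nu^2+(1-\theta)^2\sigma^2\big)\pi^2 .
\]
The maximizer is $(1-\theta)\mu/(\nu^2+(1-\theta)^2\sigma^2)$, which differs from $\bar\pi$. So no deterministic factor $e^{K_t}$ makes the utility a $\PP$-martingale at $\bar\pi$ and a $\PP$-supermartingale at every other constant strategy. Thus \cite[Theorem 6]{P} does not hold in the control sense, even for constant coefficients. Its proof keeps $\E^1[\pi_t\mu_t]$ and $\E^1[\pi_t\sigma_t]$ fixed while optimizing over $\pi_t$. At $\bar\pi$ the rate above is $\gamma-\theta\lambda_1^2/2$. By \eqref{eq:Gamma}, the long-run rate of the equilibrium falls short of the planner's by exactly $\theta\lambda_1^2/2$.
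\end{remark}

We come to the main result. Call $v$ \emph{homogeneous} if $v(X+x)=e^{-(1-\theta)x}v(X)$ for all $x\in\R$, as is true of $V_0$.

\begin{theorem}\label{thm:rate}
Let $\mu,\nu,\sigma>0$ and $\theta\in(0,1)$ be constants, let $V_0$ be given by \eqref{eq:V0}, and let $T>0$. Put $L=(\lambda_1^2+11\rho)T+10$.
\begin{enumerate}
\item[(i)] Every deterministic concave criterion $v$ satisfies
\[
2\eps_T(v)\ge(\rho-\gamma)T-\lambda\sqrt{2T\log L}-3 .
\]
\item[(ii)] If $v$ is also homogeneous, then $2\eps_T(v)\ge\rho T-\Gamma(T)\ge(\rho-\gamma)T$.
\item[(iii)] The criterion $v^*=e^{(\rho T+\Gamma(T))/2}\,V_0$ satisfies
\[
2\eps_T(v^*)=\rho T-\Gamma(T)\le(\rho-\gamma)T+C\sqrt T .
\]
\end{enumerate}
Consequently, with the infimum taken over deterministic concave criteria,
\[
\inf_v\eps_T(v)=\frac{\mu^2\nu^2}{4\sigma^2\big(\nu^2+(1-\theta)\sigma^2\big)}\,T+O\big(\sqrt{T\log T}\big),\qquad T\to\infty .
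\]
\end{theorem}

\begin{proof}
For the lower bounds we may assume that $\eps=\eps_T(v)\le\rho T$. Then \eqref{eq:H} holds, and Propositions~\ref{prop:mono} and \ref{prop:index} apply.

We begin with (ii) and (iii). If $v$ is homogeneous, then $\psi(\eta+G)=e^{-G}\psi(\eta)$. The claim $G=\lambda(W^0_T+\lambda T)$ has $\E^\Q[G]=0$ and $\E[e^{-G}]=e^{-\rho T}$. Applying \eqref{eq:index} to its truncations and passing to the limit, we obtain $v\le e^{\rho T-\eps}V_0$. Therefore
\[
-e^{\eps}\le\Val_Tv(0)\le-e^{\rho T-\eps-\Gamma(T)},
\]
which proves (ii). By \eqref{eq:sandwich}, $2\eps_T(v^*)\le\rho T-\Gamma(T)$. Part (iii) now follows from (ii) and \eqref{eq:Gamma}.

Without homogeneity, \eqref{eq:index} controls only averages of $\psi$. To prove (i), we turn it into a pointwise bound.

\emph{Step 1: a rough lower bound at constants.}
We claim that
\begin{equation}\label{eq:rough}
\psi(a)\ge-e^{9\rho T+7-a},\qquad a\in\R .
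\end{equation}
Start from the constant relative wealth $a$, and choose a strategy with $\E[\psi(\eta_T)]\ge-2e^{\eps-a}$. Put $G=\E^1\eta_T-a$. Then $\E^\Q[G]=0$, and Proposition~\ref{prop:jensen} gives $\E[\psi(a+G)]\ge-2e^{\eps-a}$. By \eqref{eq:H}, $\E[e^{-G}]\le2e^{2\eps}$. Hence (F3) yields
\[
\E^\Q[G^+]=\E^\Q[G^-]\le\rho T+\log(1+2e^{2\eps})\le3\rho T+2 .
\]
The event $\{G\le6\rho T+4\}$ thus has $\Q$-probability at least $1/2$. Since $\E[Z^2]=e^{2\rho T}$, its $\PP$-probability is at least $e^{-2\rho T}/4$. As $\psi$ is negative and nondecreasing,
\[
-2e^{\eps-a}\le\tfrac14e^{-2\rho T}\psi(a+6\rho T+4).
\]
This implies \eqref{eq:rough}, because $\eps\le\rho T$ and $8<e^3$.

\emph{Step 2: relative wealth bounded from below.}
Put $K=(\lambda_1^2+\rho)T+1$ and $\Delta=\lambda\sqrt{2T\log L}+2$. We claim that, if $c(\eta)$ is finite and $\eta\ge c(\eta)-K$, then
\begin{equation}\label{eq:point}
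\psi(\eta)\le-\exp\big(\rho T-\eps-\Delta-c(\eta)\big).
\end{equation}
Write $c=c(\eta)$ and let $A=\{W^0_T+\lambda T>\sqrt{2T\log L}\}$. The Gaussian tail bound gives $\Q(A)\le1/L$. Applying \eqref{eq:index} to $G=L\one_A$, we get
\[
\PP(A^c)\psi(\eta)+\PP(A)\psi(\eta+L)\le-e^{-\eps-c-1}.
\]
Since $L-K=10\rho T+9$, monotonicity and \eqref{eq:rough} give
\[
\psi(\eta+L)\ge\psi(c+L-K)\ge-e^{-\rho T-c-2}\ge-e^{-\eps-c-2}.
\]
As $e^{-1}-e^{-2}\ge e^{-2}$, it follows that $\PP(A^c)\psi(\eta)\le-e^{-\eps-c-2}$. On $A^c$ we have
\[
Z=\exp\big(\rho T-\lambda(W^0_T+\lambda T)\big)\ge e^{\rho T-\Delta+2}.
\]
Thus $\PP(A^c)\le e^{-\rho T+\Delta-2}$, and \eqref{eq:point} follows.

\emph{Step 3: arbitrary relative wealth.}
We claim that, for every $\eta\in L^2$,
\begin{equation}\label{eq:global}
\psi(\eta)\le-\exp\big(\rho T-\eps-\Delta-1-H-\E^1[\zeta\eta]\big),
\end{equation}
with $\zeta$ and $H$ as in \eqref{eq:gibbs}. If $c(\eta)=-\infty$, then $\psi(\eta)=-\infty$ and there is nothing to prove. Otherwise let
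\[
\eta'=\max\big(\eta,\ c(\eta)-\lambda_1^2T-1\big).
\]
If $c(\eta')\le c(\eta)+\rho T$, then $\eta'\ge c(\eta')-K$, so \eqref{eq:point} applies to $\eta'$; moreover $\psi(\eta)\le\psi(\eta')$. If $c(\eta')>c(\eta)+\rho T$, we use $\psi(\eta)\le-e^{-\eps-c(\eta)}$ from \eqref{eq:H}. In both cases,
\begin{equation}\label{eq:trunc}
\psi(\eta)\le-\exp\big(\rho T-\eps-\Delta-c(\eta')\big).
\end{equation}
Markov's inequality gives $\PP^1(\eta<c(\eta)-y)\le e^{-y}$, and so $\E^1[(\eta'-\eta)^2]\le2e^{-\lambda_1^2T-1}$. Also $\E^1[\zeta^2]\le e^{\lambda_1^2T}$. Hence $\E^1[\zeta(\eta'-\eta)]\le1$, and \eqref{eq:gibbs} shows that $c(\eta')\le\E^1[\zeta\eta]+H+1$. Substituting this into \eqref{eq:trunc} proves \eqref{eq:global}.

\emph{Step 4: conclusion.}
Apply \eqref{eq:global} to the terminal relative wealth of any wealth process starting from $0$, and use \eqref{eq:dual}. We obtain
\[
-e^{\eps}\le\Val_Tv(0)\le-\exp\big((\rho-\gamma)T-\eps-\Delta-1\big).
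\]
Therefore $2\eps\ge(\rho-\gamma)T-\Delta-1$, which is (i).
\end{proof}

\begin{remark}
For risk tolerance $\delta$, an inconsistency $\eps$ is a worst-case valuation error of $\delta\eps/(1-\theta)$ units of initial wealth per agent. As $\theta\downarrow0$, the slope in Theorem~\ref{thm:rate} tends to $\mu^2\nu^2/(4\sigma^2\Sigma)>0$, although an exact forward criterion exists at $\theta=0$. However weak the competition is, a sufficiently rich minority can still supply the index.
\end{remark}

\section{CRRA risk preferences}\label{sec4}

We return to the random coefficients of Sect.~\ref{sec2}, so either $\sigma$ or $\nu$ may vanish. In this section wealth processes are required to be strictly positive, with $\log X_0$ and $\log X_T$ integrable. Criteria are defined on the laws of positive $X\in L^2$ with $\E^1|\log X|<\infty$. The benchmark is the geometric mean $\overline X=\exp\E^1[\log X]$. For a constant relative risk tolerance $\delta\ne1$, put $p=1-1/\delta$ and
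\begin{equation}\label{eq:V0crra}
V_0(X)=\frac1p\,\E^1\Big[\big(X\,\overline X^{-\theta}\big)^p\Big].
\end{equation}
This criterion need not be concave. In place of concavity we limit how much a criterion can fall when agents become richer.

\begin{definition}[Bounded envy]
A random criterion $v$ has \emph{bounded envy} if there is a deterministic nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0+)=0$ such that, almost surely,
\[
v(X')\ge v(X)-\big(1+|v(X)|\big)\,w\big(\E^1[\log(X'/X)]\big)
\]
whenever $X'\ge X$ and $v(X)$ is finite.
\end{definition}

Consider a power criterion $K_Tp_T^{-1}\E^1[(X\overline X^{-\theta_T})^{p_T}]$ of the form used in \cite{P}. Suppose that $K_T>0$, $\theta_T\in[0,1]$ and $0<|p_T|\le C$ are $\F^0_T$-measurable. Then it has bounded envy, with $w(\ell)=e^{C\ell}-1$.

\begin{theorem}\label{thm:crra}
Let $\theta\in(0,1]$, $\delta\ne1$ and $T>0$, and let $V_0$ be given by \eqref{eq:V0crra}. Every random criterion $v$ with bounded envy satisfies $\eps_T(v)=\infty$.
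\end{theorem}

\begin{proof}
Suppose that $\eps_T(v)<\infty$. Let $B=\{u\le1/2\}$ and $\xi_x=x\one_B+\one_{B^c}$ for $x>0$. Then $\Val_Tv(\xi_x)$ is finite. We show that it is nondecreasing in $x$. Private bets will dispose of unwanted wealth, as an admissible substitute for the suicide strategies of \cite{HP}.

Let $X$ start from $\xi_x$, with strategy $\pi$ and with $v(X_T)$ integrable. Fix $a>0$ and integers $n,j\ge1$. Replace $u'$ in $\pi$ by the fractional part of $2^nu'$. This does not change the law of $X$ given $\omega^0$. The first $n$ binary digits of $u'$ now give fair signs $\chi_1,\dots,\chi_n$, independent of each other and of $(u,\pi,W,W^0)$.

Put $R'_t=R_t-\int_0^t\Sigma\pi/X\,\dd s$ and $t_k=kT/n$. Let $\tau_k$ be the first time after $t_{k-1}$ at which $|R'-R'_{t_{k-1}}|=1/j$, capped at $t_k$. Define $\Lambda=1+\int g\,\dd R'$, where $g=j\chi_k\Lambda_{t_{k-1}}$ on $(t_{k-1},\tau_k]$ and $g=0$ elsewhere. Then $g$ is bounded, $0\le\Lambda\le2^n$, and
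\[
\Lambda_T=\prod_{k=1}^n(1+\chi_kb_k),\qquad b_k=j\big(R'_{\tau_k}-R'_{t_{k-1}}\big)\in[-1,1].
\]
It\^o's formula gives $\dd(X\Lambda)=(\Lambda\pi+Xg)\,\dd R$. Hence $X'=X(1+a\one_B\Lambda)$ is a wealth process starting from $\xi_{(1+a)x}$, and $X'\ge X$.

The $b_k$ do not depend on the signs. Averaging over the signs gives $\E^1\Lambda_T=1$ and
\[
\E\sqrt{\Lambda_T}=\E\prod_{k=1}^n\frac{\sqrt{1+b_k}+\sqrt{1-b_k}}{2}.
\]
Almost surely $R'$ is constant on no interval, so $|b_k|=1$ for all large $j$. Thus $\E\sqrt{\Lambda_T}\to2^{-n/2}$ as $j\to\infty$. Since $\log(1+y)\le\min(y,\sqrt y)$ for $y\ge0$,
\[
0\le\ell:=\E^1[\log(X'_T/X_T)]\le\min\big(a,\ \sqrt a\,\E^1\sqrt{\Lambda_T}\big).
\]
Along a suitable sequence of pairs $(n,j)$, we therefore have $\ell\to0$ in probability and $\ell\le a$. Bounded envy and dominated convergence give $\liminf\E[v(X'_T)]\ge\E[v(X_T)]$. Taking the supremum over $X$, we get $\Val_Tv(\xi_{(1+a)x})\ge\Val_Tv(\xi_x)$.

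On the other hand,
\[
V_0(\xi_x)=\frac{(1+x^p)\,x^{-\theta p/2}}{2p}.
\]
If $p>0$, this tends to $+\infty$ as $x\downarrow0$. If $p<0$, it tends to $-\infty$ as $x\to\infty$. In neither case can it stay within a constant factor of a finite nondecreasing function.
\end{proof}

\begin{remark}
Both exclusions in Theorem~\ref{thm:crra} are necessary. For $\theta=0$ the problem is that of a single investor. For $\delta=1$ the initial criterion is $(1-\theta)\E^1[\log X]$, so the benchmark again plays no part. In these cases the power and logarithmic forward criteria of \cite{MZ1} are exact continuations.
\end{remark}

\section{Conclusion}\label{sec5}

We have bounded how far forward relative performance criteria can be carried from mean field games to mean field control. For CARA agents with $0<\theta<1$ and both noises nondegenerate, there is no strictly concave time-monotone continuation. With constant coefficients, the least inconsistency of a deterministic concave criterion grows at the exact rate $(\rho-\gamma)/2$. A multiple of the initial criterion attains this rate, so no concave dependence on the wealth distribution improves on the exponential form to first order. For power utilities with $\theta>0$, every criterion with bounded envy has infinite inconsistency.

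Our CARA results do not cover $\sigma=0$, $\theta=1$ or nonconcave criteria. We have also not treated the $n$-agent game, or coefficients and preference parameters driven by an agent's idiosyncratic noise.

\end{document}
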